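# A Short Proof of Two Kolmogorov Inequalities for Bernoulli Variables with Unequal Means

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Mavrikiou's two maximal inequalities for averages of independent Bernoulli variables. The first assumes that the average means stay outside an explicit interval around 1/2 at all times covered by the supremum. The second needs no assumption on the means. The proof uses only Ville's martingale inequality and elementary calculus.

*Keywords and phrases:* maximal inequalities, Bernoulli variables, exponential martingale.

## 1. Introduction

Let $Y_1,Y_2,\dots$ be independent Bernoulli variables with $E(Y_i)=p_i$. For $\epsilon>0$ and $n\ge1$, write

$$\bar Y_k=\frac1k\sum_{i=1}^kY_i,\qquad \bar p_k=\frac1k\sum_{i=1}^kp_i,\qquad A_n=\Big\{\sup_{k\ge n}(\bar Y_k-\bar p_k)>\epsilon\Big\}.$$

When the means are equal, the bound $P(A_n)\le e^{-2n\epsilon^2(1-\epsilon)}$ goes back to Kolmogorov (1963). Later work on bounds of this type includes Christofides (1994), Turner, Young and Seaman (1995), Antonov and Kruglov (2010), and Giuliano Antonini, Kruglov and Volodin (2023).

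For unequal means, the main result of Mavrikiou (2007, Theorem 3.3) has two parts. If $\epsilon<\frac12$ and each $k\ge n$ satisfies $\bar p_k+\epsilon<\frac12$ or $\bar p_k\ge\frac12+\frac\epsilon3$, then

$$P(A_n)\le(1-4\epsilon^2)^{n/2}.\tag{1}$$

If $\epsilon<1$, then

$$P(A_n)\le\exp\Big\{-n\Big(2\epsilon^2+\tfrac13\epsilon^4e^{\epsilon^2/4}\Big)\Big\}.\tag{2}$$

The original statement leaves the range of $k$ implicit (see Remark 1). It also attaches to (2) the condition "$\bar p_k+\epsilon>\frac12$ or $\bar p_k<\frac12$", which always holds.

Mavrikiou optimizes the Chernoff bound for each value of the mean and then estimates the resulting entropy. For (1), the estimate is quoted from Christofides (1994). For (2), it comes from a power series in two variables, three polynomial lemmas and an induction. The supremum is introduced through a lemma quoted from Turner, Young and Seaman (1995).

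In this note one exponential parameter serves a whole interval of means, so the supremum is handled directly by a martingale. Inequality (1) then reduces to a check at the endpoint of the interval, and (2) to completing a square. Neither quoted lemma is needed, nor is any series expansion or induction.

## 2. Preliminaries

We use the inequality of Ville (1939): if $(M_k)$ is a nonnegative martingale with mean 1, then $P(\sup_kM_k\ge a)\le1/a$ for every $a>0$.

For $t\ge0$ and $0\le p\le1$, put

$$h_t(p)=t(p+\epsilon)-\ln(1-p+pe^t).$$

This function is convex in $p$, and $E\,e^{t(Y_i-p_i-\epsilon)}=e^{-h_t(p_i)}$. The first lemma is the standard exponential martingale argument; see Howard, Ramdas, McAuliffe and Sekhon (2020) for its general form and history.

**Lemma 2.1**

*If $t>0$ and $\sum_{i=1}^kh_t(p_i)\ge c$ for all $k\ge n$, then $P(A_n)\le e^{-c}$.*

**Proof:** The process

$$M_k=\exp\Big\{tk(\bar Y_k-\bar p_k-\epsilon)+\sum_{i=1}^kh_t(p_i)\Big\}$$

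is a product of independent positive factors of mean 1, and hence a martingale. On $A_n$ it exceeds $e^c$ for some $k\ge n$. Apply Ville's inequality. ∎

The next lemma integrates the two-point case of a known bound on total variation in terms of Hilbert's projective metric (Cohen and Fausti, 2023, Theorem 5.1). Its last assertion is also a consequence of the lemma of Hoeffding (1963).

**Lemma 2.2**

*For $t\ge0$ and $0\le p\le1$,*

$$h_t(p)\ge\int_0^t\Big(\epsilon-\tanh\frac s4\Big)\,ds.$$

*In particular, $h_t\ge0$ on $[0,1]$ when $t\le8\epsilon$.*

**Proof:** Let $z=e^{s/2}\ge1$. The identity $1-p+pz^2=p(1-p)(1+z)^2+(1-p-pz)^2$ gives

$$\frac{\partial}{\partial s}h_s(p)=\epsilon-\frac{p(1-p)(z^2-1)}{1-p+pz^2}\ge\epsilon-\frac{z-1}{z+1}=\epsilon-\tanh\frac s4.$$

Integrate, using $h_0=0$. Since $\tanh(s/4)\le s/4$, the integral is at least $t\epsilon-t^2/8$. ∎

The last lemma is a version of the entropy estimate of Christofides (1994) in which $t$ does not vary with $p$. For $\epsilon<\frac12$, put

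$$L=-\tfrac12\ln(1-4\epsilon^2),\qquad I_-=\big[0,\tfrac12-\epsilon\big],\qquad I_+=\big[\tfrac12+\tfrac\epsilon3,1\big].$$

**Lemma 2.3**

*Let $I$ be $I_-$ or $I_+$, and let $q$ be $\frac12-\epsilon$ or $\frac12+\frac\epsilon3$ respectively. Suppose that $q+\epsilon<1$, and set*

$$t=\int_q^{q+\epsilon}\frac{dx}{x(1-x)}=\ln\frac{(q+\epsilon)(1-q)}{q(1-q-\epsilon)}.\tag{3}$$

*Then $h_t\ge L$ on $I$.*

**Proof:** Since $1-q+qe^t=(1-q)/(1-q-\epsilon)$, we have

$$h_t(q)=(q+\epsilon)\ln\frac{q+\epsilon}{q}+(1-q-\epsilon)\ln\frac{1-q-\epsilon}{1-q},\qquad h_t'(q)=t-\frac{\epsilon}{q(1-q)}.$$

The integrand in (3) decreases on $(0,\frac12]$ and increases on $[\frac12,1)$. Hence $h_t'(q)\le0$ for $I_-$ and $h_t'(q)\ge0$ for $I_+$. By convexity, $h_t\ge h_t(q)$ on $I$.

For $I_-$, the formula above reads $h_t(q)=L$. For $I_+$, it reads $2(h_t(q)-L)=F(y)+F(-y)$, where $y=2\epsilon/3<\frac14$ and

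$$F(u)=(1+4u)\ln\frac{1+4u}{1+u}+\ln(1+3u),\qquad |u|<\tfrac14.$$

Now

$$F''(u)=\frac9{(1+4u)(1+u)^2}-\frac9{(1+3u)^2}=\frac{-36u^3}{(1+4u)(1+u)^2(1+3u)^2}.$$

The last denominator is positive and increasing, so $F''(u)+F''(-u)\ge0$. Thus $F(u)+F(-u)$ is even, convex and zero at the origin. It is therefore nonnegative. ∎

## 3. Main Results

**Theorem 3.1**

*Let $Y_1,Y_2,\dots$ be independent Bernoulli variables, $n\ge1$ and $0<\epsilon<\frac12$. Suppose that each $k\ge n$ satisfies $\bar p_k+\epsilon\le\frac12$ or $\bar p_k\ge\frac12+\frac\epsilon3$, where the alternative may depend on $k$. Then*

$$P\Big[\sup_{k\ge n}(\bar Y_k-\bar p_k)>\epsilon\Big]\le(1-4\epsilon^2)^{n/2}.$$

**Proof:** Let $I$ be whichever of $I_-$, $I_+$ contains $\bar p_n$, and let $q$ be as in Lemma 2.3. We must show that $P(A_n)\le e^{-nL}$.

Suppose first that $\bar p_k\in I$ for all $k\ge n$. If $q+\epsilon\ge1$, then $I=I_+$ and $A_n$ is empty. Otherwise take $t$ from (3). By Jensen's inequality and Lemma 2.3,

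$$\sum_{i=1}^kh_t(p_i)\ge k\,h_t(\bar p_k)\ge nL\qquad(k\ge n),$$

and Lemma 2.1 applies.

Suppose instead that, for some $j\ge n$, $\bar p_j$ lies in $I$ and $\bar p_{j+1}$ lies in the other interval. Such a jump forces $\epsilon$ to be small, because $\frac12\bar p_j\le\bar p_{j+1}\le\frac12(1+\bar p_j)$:

- If $I=I_+$, then $\frac14\le\bar p_{j+1}\le\frac12-\epsilon$, so $\epsilon\le\frac14$.
- If $I=I_-$, then $\frac12+\frac\epsilon3\le\bar p_{j+1}\le\frac34-\frac\epsilon2$, so $\epsilon\le\frac3{10}$.

In both cases $[q,q+\epsilon]\subset[\frac16,\frac56]$, where $x(1-x)>\frac18$. So (3) gives $t\le8\epsilon$, and $h_t\ge0$ on $[0,1]$ by Lemma 2.2. Hence

$$\sum_{i=1}^kh_t(p_i)\ge\sum_{i=1}^nh_t(p_i)\ge n\,h_t(\bar p_n)\ge nL\qquad(k\ge n),\tag{4}$$

and Lemma 2.1 applies again. ∎

For the second inequality, a single value of $t$ works for all means.

**Theorem 3.2**

*Let $Y_1,Y_2,\dots$ be independent Bernoulli variables with arbitrary means, $n\ge1$ and $0<\epsilon<1$. Then*

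$$P\Big[\sup_{k\ge n}(\bar Y_k-\bar p_k)>\epsilon\Big]\le e^{-n(2\epsilon^2+\frac13\epsilon^4+\frac2{15}\epsilon^6)}\le e^{-n(2\epsilon^2+\frac13\epsilon^4e^{\epsilon^2/4})}.$$

**Proof:** Choose $t$ with $\tanh(t/4)=\epsilon$ and substitute $v=\tanh(s/4)$ in Lemma 2.2. For every $p\in[0,1]$,

$$h_t(p)\ge4\int_0^\epsilon\frac{\epsilon-v}{1-v^2}\,dv\ge4\int_0^\epsilon(\epsilon-v)(1+v^2+v^4)\,dv=2\epsilon^2+\tfrac13\epsilon^4+\tfrac2{15}\epsilon^6.$$

Lemma 2.1 gives the first inequality. The second follows from $e^{\epsilon^2/4}\le(1-\epsilon^2/4)^{-1}\le1+\frac25\epsilon^2$. ∎

This proves (1) and (2). The original statement also lists $n=0$, for which both bounds equal 1. The results for a fixed sample size (Mavrikiou, 2007, Theorems 3.1 and 3.2) follow as well.

**Corollary 3.3**

*Let $Y_1,\dots,Y_n$ be independent Bernoulli variables and $0<\epsilon<1$. Then $P(\bar Y_n-\bar p_n>\epsilon)$ is at most the right-hand side of (2). If $\epsilon<\frac12$ and $\bar p_n\in I_-\cup I_+$, it is also at most the right-hand side of (1).*

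**Proof:** Continue the sequence with independent Bernoulli variables of mean $\bar p_n$. Then $\bar p_k=\bar p_n$ for all $k\ge n$, and Theorems 3.1 and 3.2 apply. ∎

**Remarks**

1. For $\epsilon\le\frac14$, the hypothesis of Theorem 3.1 is needed only at $k=n$, since then $[q,q+\epsilon]\subset[\frac16,\frac56]$ and (4) holds. For general $\epsilon<\frac12$, the hypothesis at $k=n$ alone is not enough. Take $n=1$, $p_1=0$ and $p_2=p_3=\frac14$. With probability $\frac1{16}$ we have $\bar Y_3-\bar p_3=\frac12$. Thus $P(A_1)\ge\frac1{16}$, whereas the bound in (1) tends to 0 as $\epsilon\uparrow\frac12$.

2. The same example shows that $P(A_n)\le e^{-nh_t(\bar p_n)}$ cannot hold for all $t>0$, since its right-hand side there is $e^{-t\epsilon}$. Read literally, the passage to the supremum in Mavrikiou (2007) asserts this inequality. The argument in (4) establishes it for $t\le8\epsilon$, and we use it only in that range.

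3. The integral $4\int_0^\epsilon(\epsilon-v)(1-v^2)^{-1}dv$ equals the series $\sum_{r\ge1}2\epsilon^{2r}/(r(2r-1))$ that Mavrikiou reaches through Lemmas 2.3–2.6 of that paper. Lemma 2.2 above replaces those four lemmas.

4. The comparison of proofs in this note is with Mavrikiou (2007), which is also our source for the lemmas of Christofides and of Turner, Young and Seaman. We have not examined the proofs in the other papers listed in the Introduction.
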